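\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When Wide Restricted Boltzmann Machines Learn Couplings Order by Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum entropy modeling assigns to a dataset a hierarchy of Potts models $P_1,P_2,\dots$, where $P_n$ reproduces all $n$-site marginals. Restricted Boltzmann Machines (RBMs) have been observed to acquire their effective couplings in increasing order, but it has been unclear which distributions they pass through and when this ordering holds. In this work, we study the exact gradient flow of the likelihood for an RBM with $m$ hidden units, Gaussian initial weights of size $m^{-1/\nu}$, and centered visible biases. For a generic initial hidden bias and $n<\nu<2n+2$, we prove that training has a plateau at $P_n$. This holds for all data for which $P_n$ has finite couplings. At fixed $n$ and $\nu$, the required width is polynomial in the number of sites and in the norm of those couplings. With a symmetrized initialization and $\nu>n$, a single run visits $P_1,\dots,P_n$ in turn. The ordering is not universal: with hidden biases near zero, any odd order above one can be skipped. Finally, we treat smaller weights, down to $\nu=2$, at a fixed number of sites. For data with an unexplained three-site marginal, the RBM halts at the pairwise model for a time that we determine including its leading constant. It then leaves through the growth of only $m^{o(1)}$ hidden units.
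\end{abstract}

\maketitle

\textit{Introduction.---}
The Maximum Entropy (ME) principle organizes the statistics of categorical data into a hierarchy~\cite{amari,schneidman}. Its first level is the independent-site model, its second is the pairwise Potts model of Direct Coupling Analysis~\cite{cocco}, and its $n$-th level contains interactions among up to $n$ sites. Each level is normally fitted separately, with its order chosen in advance.

A Restricted Boltzmann Machine (RBM) involves no such choice. Decelle, Navas G\'omez, and Seoane~\cite{source}, extending Ref.~\cite{scipost}, mapped the categorical RBM onto a Potts model with couplings of all orders and followed these couplings during training. They found that fields, pairs, and triplets appear one after another. On a protein family, the RBM overtook the pairwise model just as the triplets emerged. Similar behavior, known as distributional simplicity bias, occurs in classifiers and transformers~\cite{refinetti,belrose,rende}, and has been proved for simplified diffusion models~\cite{bardone}. For energy-based models, Ref.~\cite{dsb} bounds the gradients of high-order couplings and deduces an ordering, assuming that the gradients of different couplings behave like isotropic random vectors. Other works study the couplings of RBMs with small or random weights~\cite{bulso,disarra}, and prove that one-step and natural-gradient schemes fit certain Ising models~\cite{khoo}. These results do not identify the distribution that an RBM represents partway through likelihood training. Yet that distribution determines what its extracted couplings mean.

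In this work, we show that, for wide RBMs and an explicit range of initializations, the intermediate states are the ME models of the data. We also give examples in which levels are skipped, and describe a different mechanism that takes over for smaller initial weights. Several of our tools come from supervised learning. The first result concerns the lazy regime~\cite{jacot,chizat} and adapts a comparison-point argument~\cite{ji}. The separation of polynomial degrees is known for kernel regression~\cite{ghorbani} and for flat kernels~\cite{flat}. Plateaus of two-layer networks are analyzed in Refs.~\cite{berthier,chen}, and the idea that a race among small units ends a plateau appears in Refs.~\cite{ge,kunin}.

\textit{Training a Wide RBM.---}
Consider $N\ge2$ sites $v_i\in\{1,\dots,q\}$ and $m\ge3$ Bernoulli hidden units, with parameters in the zero-sum gauge. Let $e(\mu)\in\mathbb R^q$ have entries $\delta^{\mu}_{\mu'}-1/q$, and set
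\begin{equation*}
x(v)=\big(1,e(v_1),\dots,e(v_N)\big).
\end{equation*}
These vectors span a space of dimension $D=1+N(q-1)$, and $|x(v)|$ does not depend on $v$. Fix a reference hidden bias $c_0$, and collect the parameters of unit $a$ in $\theta_a=(c_a-c_0,W_{1a},\dots,W_{Na})\in\mathbb R^D$. The visible distribution is $p\propto e^F$, where
\begin{equation}
F(v)=b\cdot x+\sum_{a=1}^m\phi(c_0+\theta_a\cdot x)
\label{F}
\end{equation}
and $\phi(z)=\ln(1+e^z)$. Training is the gradient flow, in $\Theta=(b,\theta_1,\dots,\theta_m)$, of the negative log-likelihood $L(F)=\ln\sum_ve^{F}-\sum_vp_{\mathcal D}F$. Writing $r_t=p_{\mathcal D}-p_t$ and $\pa f_r=\sum_vr(v)f(v)$, it reads
\begin{equation}
\dot b=\pa x_{r_t},\qquad \dot\theta_a=\nabla V_t(\theta_a),
\label{flow}
\end{equation}
with $V_t(\theta)=\pa{\phi(c_0+\theta\cdot x)}_{r_t}$.

Let $\kappa_k=\phi^{(k)}(c_0)$. We start from
\begin{equation}
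\theta_a(0)=\eps g_a,\qquad b(0)=b_0-\kappa_1\sum_a\theta_a(0),
\label{init}
\end{equation}
where $b_0$ is fixed and the $g_a$ are standard Gaussian vectors. The last term centers the visible biases by removing the random field of first order in the weights. The $g_a$ are independent unless we call the initialization \emph{balanced}.

In a balanced initialization of strength $k$, the units form independent blocks. A block contains one copy of a Gaussian unit for each $\omega\in\mathcal A$, with the colors of site $i$ shifted cyclically by $\omega_i$. Here $\mathcal A\subseteq\mathbb Z_q^N$ is an orthogonal array, i.e., a multiset whose projection onto any $k$ or fewer sites is uniform. For fixed $q$ and $k$, its size can be taken polynomial in $N$~\cite{oa}.

We call the order $n$ \emph{active} if $\kappa_n\ne0$, and denote the next active order by $n'$. Each order is active for all but finitely many $c_0$. For $c_0=0$, the active orders are $1,2,4,6,\dots$.

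\textit{The Maximum Entropy Hierarchy.---}
Let $\cF_n$ be the space of sums of functions of at most $n$ sites. It is also the space of polynomials of degree at most $n$ in $x$. The ME model $P_n$ has the largest entropy among the distributions that share the $n$-site marginals of $p_{\mathcal D}$. We say that it has finite couplings if $\ln P_n\in\cF_n$. In that case $\ln P_n$ minimizes $L$ over $\cF_n$, and we call the minimum $L_n$.

We measure interactions beyond order $n$ by
\begin{equation*}
\dist(F,\cF_n)=\min_{G\in\cF_n}\osc(F-G),
\end{equation*}
where $\osc=\max-\min$. By orthogonality, the zero-sum couplings $\hat J_S$ of Ref.~\cite{source}, indexed by sets $S$ of sites, satisfy $\sum_{|S|>n}q^{-|S|}\|\hat J_S\|^2\le\dist(F,\cF_n)^2$.

\textit{Order-by-Order Learning.---}
Each active order has its own time scale,
\begin{equation}
t_n=\frac1{m\,\eps^{2n-2}} .
\end{equation}
Our main result, proved in Appendix~\ref{appA}, describes the machine between consecutive scales.

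\begin{theorem}\label{thm1}
\textbf{Maximum Entropy Plateaus.} Let $n$ be active and let $P_n$ have finite couplings. Let $B\ge1$ bound $|b_0|$ and the Frobenius norm of the zero-sum fields and couplings of $P_n$. There is $C=C(n,q,c_0)$ with the following property. Take $0<\eta<1/2$ and $K=(NB\ln m/\eta)^C$, and suppose that the window
\begin{equation}
K\max(t_n,\eps^2)\le t\le K^{-1}\min(t_{n'},m\eps^2)
\label{window}
\end{equation}
is nonempty. Then, with probability at least $1-\eta$:

(i) $\KL(P_n\|p_t)\le\eta$ throughout the window, and $\dist(F_t,\cF_n)\le\eta$ from $t=0$ until its end.

(ii) If $n\ge2$ and $\eps^2\le t_n$, then for $t\le t_n/\eta$ the function
\begin{equation*}
F_t-F_0-\frac{\kappa_n^2}{(n-1)!\,t_n}\int_0^t\!\sum_{v'}r_{t'}(v')\,\big(x\cdot x(v')\big)^n\,dt'
\end{equation*}
is within distance $\eta$ of $\cF_{n-1}$. If $\kappa_{n-1}=0$, it is within distance $\eta$ of $\cF_{n-2}$.

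For a balanced initialization of strength $k$, replace $N$ by $N|\mathcal A|$ in $K$, let $C$ depend also on $k$, and assume $m\eps^{k+1}\le1/K$. The same conclusions then hold with the window starting at $Kt_n$, and without the condition $\eps^2\le t_n$.
\end{theorem}

To read the theorem, put $\eps=m^{-1/\nu}$. The window \eqref{window} is nonempty if
\begin{equation}
n<\nu<2n'
\end{equation}
and $m\ge(NB/\eta)^{C'}$, where $C'$ depends also on $\nu$. The lower bound on $\nu$ lets the units build $n$-body couplings collectively, while each of them barely moves. The upper bound keeps the random initial couplings of order $n'$ small. For example, if $c_0\ne0$ and $3<\nu<4$, one run visits $P_1$, $P_2$, and $P_3$. A balanced initialization with $k\ge\nu$ removes the upper bound. Thus, for any $n$, generic $c_0$, and $\nu>n$, an RBM of polynomial width follows the sequence
\begin{equation*}
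P_1\to P_2\to\dots\to P_n .
\end{equation*}

Part (ii) describes the transitions. Its $n$-body component is the integrated form of
\begin{equation}
\frac{d\hat J_S}{dt}=\frac{n\kappa_n^2}{t_n}\Big\langle\bigotimes_{i\in S}e(v_i)\Big\rangle_{r_t},\qquad |S|=n.
\end{equation}
This is the Boltzmann learning rule~\cite{ackley} for an explicit $n$-body Potts model. It establishes, in this regime, the diagonal form of the dynamics proposed in Ref.~\cite{dsb}.

No sparsity or high-temperature assumption is needed. In particular, the theorem applies to any dataset with a pseudocount, $p_{\mathcal D}\ge\lambda q^{-N}$. To see this, normalize $F\in\cF_n$ to have zero uniform mean. Then $L(F)\ge\lambda\max F$, and hypercontractivity gives $\max F\ge\|F\|_1/2\ge c(n,q)\|F\|_2$ for the norms of the uniform measure~\cite{odonnell}. Since $L_n\le N\ln q$, the couplings of $P_n$ have norm $O(N/\lambda)$.

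\textit{Skipped Orders.---}
Ref.~\cite{source} reports that each order appears only once the previous one has been learned. Theorem~\ref{thm1}(ii) shows that this depends on the hidden biases. For $c_0=0$ and even $n\ge4$, the orders $n-1$ and $n$ share the time scale $t_n$. We use this in Appendix~\ref{appB} to obtain counterexamples.

\begin{theorem}\label{thm2}
\textbf{Odd Orders Can Be Skipped.} Let $c_0=0$, let $n\ge4$ be even, and take $\eps=m^{-1/\nu}$ with $n<\nu<2n$. On $n$ spins $s_i=\pm1$, consider
\begin{equation*}
p_{\mathcal D}=2^{-n}\big(1+\alpha\,s_1\cdots s_{n-1}+\tfrac12\,s_1\cdots s_n\big).
\end{equation*}
For every small enough $\alpha>0$ there is $c>0$ such that the following holds with probability tending to one as $m\to\infty$. The RBM has plateaus at $P_{n-2}$ and $P_n$, given by Theorem~\ref{thm1} with $\eta=1/\ln m$. From the start of the first onward, it stays at total variation distance at least $c$ from $P_{n-1}$.
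\end{theorem}

\textit{Nucleation of Higher-Order Couplings.---}
We now turn to smaller weights. Let $d$ be the first active order above two, so that $d=3$ if $c_0\ne0$ and $d=4$ if $c_0=0$. We take
\begin{equation}
\eps=\eps_0m^{-1/\nu},\qquad 2\le\nu<d,
\label{small}
\end{equation}
with any fixed $\eps_0>0$. At $\nu=2$, even the pairwise stage changes the weights by amounts comparable to their size. In Appendix~\ref{appC} we show that it multiplies all of them by one deterministic invertible matrix $A$. For $\nu>2$ we set $A=I$.

Once the pairs are fitted, the residual is $r_*=p_{\mathcal D}-P_2$, and a small unit feels the potential
\begin{equation}
U(\theta)=\frac{\kappa_d}{d!}\pa{(\theta\cdot x)^d}_{r_*}.
\end{equation}
Let $\tau(y)\in(0,\infty]$ be the blow-up time of $\dot y=\nabla U(y)$ started at $y$. We define
\begin{equation}
\boxed{T=\frac{\tau_*}{(2\eps^2\ln m)^{(d-2)/2}},\qquad\tau_*=\min_{|g|=1}\tau(Ag).}
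\label{T}
\end{equation}

\begin{theorem}\label{thm3}
\textbf{Lifetime of the Pairwise Plateau.} Fix $N$, $q$, $c_0$, $b_0$, and the data, and assume \eqref{small}. Suppose that $P_2$ has finite couplings and differs from $p_{\mathcal D}$ in some marginal of at most $d$ sites. Then $0<\tau_*<\infty$. There are $c,C>0$ such that, for every small enough $\eta>0$, the following hold with probability tending to one as $m\to\infty$.

(i) For $C\ln m\le t\le(1-\eta)T$, both $\KL(P_2\|p_t)$ and $\dist(F_t,\cF_2)$ are at most $Cm\eps^d=o(1)$.

(ii) At some time $t_*\le(1+\eta)T$, we have $L\le L_2-c$ if $\nu>2$, and $L\le L_2-cm^{-\eta}$ if $\nu=2$.

(iii) At time $t_*$, deleting from \eqref{F} the $\lceil m^\eta\rceil$ units of largest initial norm leaves a function within distance $Cm\eps^d$ of $\cF_2$.
\end{theorem}

The proof is given in Appendix~\ref{appD}. It requires no genericity of the data and no condition on the critical points of $U$. Since $T\ll t_d$, the value $\nu=d$ separates two mechanisms. Just above it, the couplings of order $d$ are built by all units together. Below it, they nucleate on a vanishing fraction of the units. At $\nu=2$ and $c_0=0$ we have $T\propto m/\ln m$, so a wider machine learns them later.

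\textit{Conclusions.---}
For the initializations described above, a wide RBM stopped on a plateau approximates the maximum likelihood Potts model of a definite order. At fixed $N$, the couplings extracted by the mapping of Ref.~\cite{source} therefore converge to the couplings of that model. Theorem~\ref{thm3} also offers a possible explanation for the hidden units with outlying weights reported in that work, although we do not claim that its experiments lie in our asymptotic regime.

Our results assume exact gradients, continuous time, and no weight decay, and we have not optimized the degree of the polynomial width. At $\nu=2$, we prove a likelihood gain of $m^{-o(1)}$ rather than a constant. We do not describe the trajectory after nucleation, or how the last plateau ends when its order exceeds two.

\appendix
\begin{widetext}

\section{Deriving the Maximum Entropy Plateaus}\label{appA}

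We use three elementary facts in all appendices. First, $L$ is convex in $F$, and $|L(F)-L(G)|\le\osc(F-G)$. Second, $\dot L=-\|\nabla L\|^2$, so over a time $\Delta t$ in which the loss drops by $\Delta L$, the parameters travel a length at most $\sqrt{\Delta t\,\Delta L}$. Third, $\KL(P_n\|p)=L(F)-L_n+\pa F_{p_{\mathcal D}-P_n}$. The last term vanishes on $\cF_n$, so
\begin{equation}
\big|\KL(P_n\|p)-(L(F)-L_n)\big|\le\dist(F,\cF_n).
\label{pyth}
\end{equation}

In this appendix only, $O(\cdot)$ and $\lesssim$ hide a fixed power of $NB\ln m/\eta$, with $N|\mathcal A|$ in place of $N$ in the balanced case. This power does not depend on the exponent $C$ in $K$. By taking $C$ large, we make every term $O(K^{-1/4})$ much smaller than $\eta$.

Let $[t_-,t_+]$ be the window. Since it is nonempty, we have $\eps\le1$, $m\ge m\eps^n\ge K$, and $t_{n'}\ge K^2t_n$. In the independent case, also $\sqrt m\,\eps^{n'}\le1/K$. Bounding a minimum by a geometric mean gives $t_+\le\eps^{2-n'}/K$.

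\subsection{The Initial State}

By the Gaussian tail bound and Chebyshev's inequality, with probability at least $1-\eta$,
\begin{equation}
\max_a|g_a|\lesssim1,\qquad\Big\|\sum_a\big(g_a^{\otimes j}-\E g^{\otimes j}\big)\Big\|\lesssim\sqrt m\quad(j\le2n').
\label{event}
\end{equation}
In the balanced case, Chebyshev's inequality is applied to the independent blocks. We work on this event.

Write $\phi(c_0+z)=\sum_{j\le n}\kappa_jz^j/j!+\varrho(z)$. The derivatives of $\phi$ are bounded, so $|\varrho^{(i)}(z)|\lesssim|z|^{n'-i}$ for $i=0,1,2$. We claim that
\begin{equation}
\osc\sum_a\varrho(\eps g_a\cdot x)=O(1/K).
\label{rem0}
\end{equation}
In the independent case, expand $\varrho$ up to degree $2n'-1$. Since $|x|$ is constant, $\E(g\cdot x)^j$ does not depend on $v$. Hence \eqref{event} bounds the oscillation by $O(\sqrt m\,\eps^{n'}+m\eps^{2n'})$. In the balanced case, $(g\cdot x)^j\in\cF_j$, so $\sum_a(g_a\cdot x)^j$ is constant for $j\le k$. The oscillation is then $O(m\eps^{k+1})$. Note that $k\ge n$, because $m\eps^{k+1}<m\eps^n$.

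Let $\mathcal P$ be the space of polynomials on $\mathbb R^D$ of degree at most $n$, modulo constants. Let $\|f\|$ be the Euclidean norm of the symmetric coefficient tensors of $f$. We have $\E|\nabla f(g)|^2\gtrsim\|f\|^2$. Indeed, the left side dominates the squared norm of the nonconstant Hermite coefficients, and the ordinary coefficients follow from these by partial traces. Put $y_a=\theta_a/\eps$. If $\max_a|y_a-g_a|\le K^{-1/4}$, then \eqref{event} gives, for $f,h\in\mathcal P$,
\begin{equation}
\sum_a\nabla f(y_a)\cdot\nabla h(y_a)=m\,\E[\nabla f\cdot\nabla h]+O\big(mK^{-1/4}\|f\|\|h\|\big),
\qquad\text{and so}\qquad\sum_a|\nabla f(y_a)|^2\gtrsim m\|f\|^2 .
\label{gram}
\end{equation}

\subsection{Controlling the Motion of the Units}

Let $s(t)=\int_0^t\|\nabla L\|$. We work on the largest interval $[0,\bar t\,]\subseteq[0,t_+]$ on which
\begin{equation}
s(t)\le2\sqrt{t_+},\qquad\max_a|y_a-g_a|\le K^{-1/4}.
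\label{boot}
\end{equation}
We will show that both inequalities are strict there, so that $\bar t=t_+$.

Decompose $V_t(\eps y)=f_t(y)+\pa{\varrho(\eps y\cdot x)}_{r_t}$, where $f_t(y)=\sum_{j=1}^n\kappa_j\eps^j\pa{(y\cdot x)^j}_{r_t}/j!$. Since $\sum_a|\nabla V_t(\theta_a)|^2\le\|\nabla L\|^2$, Eq.~\eqref{gram} yields
\begin{equation}
\|f_t\|\lesssim\eps^2\Lambda_t,\qquad\Lambda_t=\frac{\|\nabla L\|}{\sqrt m\,\eps}+\eps^{n'-2},\qquad\int_0^{\bar t}\Lambda_t\,dt\le3K^{-1/2}.
\label{Lambda}
\end{equation}
It follows that $|\nabla V_t|/\eps+\|\nabla^2V_t\|\lesssim\Lambda_t$ on the ball $|\theta|\le\eps(1+\max_a|g_a|)$. The curvature felt by one unit is thus controlled by the current gradient. In particular, $|y_a-g_a|=O(K^{-1/2})$, so the second inequality in \eqref{boot} is strict.

The sum $\sum_a\varrho(\theta_a\cdot x)$ changes by at most $O(\sqrt m\,\eps^{n'-1}s(t))=O(s(t)/\sqrt{t_{n'}})$. Together with \eqref{rem0}, this gives
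\begin{equation}
\dist(F_t,\cF_n)\le\osc\sum_a\varrho(\theta_a\cdot x)=O(K^{-1/2}).
\label{high}
\end{equation}

\subsection{Descent to the Maximum Entropy Model}

The first coordinate of $x$ equals one. Hence, up to a constant, $\ln P_n-b_0\cdot x=M^*\cdot x^{\otimes n}$ for a symmetric tensor with $\|M^*\|\le2B$. For $1\le j\le n$, set
\begin{equation*}
M_j=-\mathbf 1_{j\ge2}\sum_a\big(g_a^{\otimes j}-\E g^{\otimes j}\big)+\mathbf 1_{j=n}\frac{n!}{\kappa_n\eps^n}M^*,
\end{equation*}
omitting the first term in the balanced case. These tensors define a linear functional on $\mathcal P$ that maps $(y\cdot x)^j$ to $M_j\cdot x^{\otimes j}$. By \eqref{gram}, it has the form $f\mapsto\sum_a\nabla f(g_a)\cdot\nabla h(g_a)$ for some $h\in\mathcal P$ with $\sum_a|\nabla h(g_a)|^2\lesssim\max_j\|M_j\|^2/m$. Let $\Delta$ have hidden components $\Delta_a=\eps\nabla h(g_a)$ and no visible component. Then $\|\Delta\|^2\lesssim t_-/K$.

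Consider the linearization $F^\dagger=F_0+\nabla_\Theta F_0\cdot\Delta$. By construction, its Taylor terms of degree at most $n$ add up to $\ln P_n$ plus a constant. The remaining terms oscillate by $O(1/K+\|\Delta\|/\sqrt{t_{n'}})=O(1/K)$. Thus $L^\dagger=L(F^\dagger)=L_n+O(1/K)$.

Let $\Theta^\dagger=\Theta(0)+\Delta$ and $w=\|\Theta-\Theta^\dagger\|^2+\|\Delta\|^2$. Convexity in $F$, followed by a Taylor expansion of $V_t$ around $\theta_a(t)$, gives
\begin{align}
L-L^\dagger&\le\pa{F^\dagger-F_t}_{r_t}=\dot b\cdot(b(0)-b)+\sum_a\big[V_t(\theta_a(0))+\nabla V_t(\theta_a(0))\cdot\Delta_a-V_t(\theta_a)\big]\nonumber\\
&=\dot\Theta\cdot(\Theta^\dagger-\Theta)+O(\Lambda_tw)=-\tfrac12\dot w+O(\Lambda_tw).
\label{compare}
\end{align}
Let $t^\dagger$ be the first time at which $L\le L^\dagger+\eta/4$, or $\bar t$ if there is none. Equations \eqref{Lambda} and \eqref{compare} and Gr\"onwall's inequality show that $w\le4\|\Delta\|^2$ on $[0,t^\dagger]$. Integrating \eqref{compare} then gives $t^\dagger\le6\|\Delta\|^2/\eta<t_-$.

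We also have $\|\Delta\|/(\sqrt m\,\eps)=O(1/K)$ and $\eps^{n'-2}\|\Delta\|^2=O(K^{-2})$. Before $t^\dagger$, Eq.~\eqref{compare} therefore implies $L-L^\dagger\le3\|\Delta\|\|\nabla L\|+\eta/8$. Hence
\begin{equation*}
\|\nabla L\|\ge\frac{L-L^\dagger}{6\|\Delta\|},\qquad\frac d{dt}\ln(L-L^\dagger)\le-\frac{\|\nabla L\|}{6\|\Delta\|}.
\end{equation*}
Initially, $L-L^\dagger\le\osc(F_0-F^\dagger)\lesssim\sqrt m\|\Delta\|\lesssim m$. It follows that $s(t^\dagger)\lesssim\|\Delta\|$. After $t^\dagger$, the loss drops by less than one, because $L\ge L_n-O(K^{-1/2})$ by \eqref{pyth} and \eqref{high}. Thus
\begin{equation}
s(t)\le O(\|\Delta\|)+\sqrt t<2\sqrt{t_+}.
\label{length}
\end{equation}
This proves $\bar t=t_+$. On the window we have $L\le L_n+\eta/2$, and part (i) follows from \eqref{pyth} and \eqref{high}.

\subsection{The Effective Learning Rule}

Fix $v$, and let $H(y)=|x|^n\mathrm{He}_n(y\cdot x/|x|)$, with $\mathrm{He}_n$ the monic Hermite polynomial. It differs from $(y\cdot x)^n$ by a combination of the powers $(y\cdot x)^j$ with $j\le n-2$, whose coefficients do not depend on $v$. By \eqref{high},
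\begin{equation*}
F_t=\frac{\kappa_n\eps^n}{n!}\sum_aH(y_a)+O(K^{-1/2})
\end{equation*}
modulo $\cF_{n-1}$, and modulo $\cF_{n-2}$ if $\kappa_{n-1}=0$. Gaussian integration by parts gives
\begin{equation*}
\E[\nabla H\cdot\nabla f_t]=n\,\E[Hf_t]=n\kappa_n\eps^n\sum_{v'}r_t(v')\big(x\cdot x(v')\big)^n .
\end{equation*}
Now use $\dot y_a=\eps^{-2}\nabla f_t(y_a)+O(\eps^{n'-2})$, together with \eqref{gram} and \eqref{Lambda}:
\begin{equation*}
\frac d{dt}\,\frac{\kappa_n\eps^n}{n!}\sum_aH(y_a)=\frac{\kappa_n^2}{(n-1)!\,t_n}\sum_{v'}r_t(v')\big(x\cdot x(v')\big)^n+O\Big(\frac{\|\nabla L\|}{K^{1/4}\sqrt{t_n}}+\frac1{\sqrt{t_nt_{n'}}}\Big).
\end{equation*}
Under the hypotheses of (ii), $t_-=Kt_n$. Then \eqref{length} gives $s(t)\lesssim\sqrt{t_n}$ for $t\le t_n/\eta$, and the error integrates to $O(K^{-1/4})$. This completes the proof of Theorem~\ref{thm1}. \qed

\section{Skipping an Odd Order}\label{appB}

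In the example of Theorem~\ref{thm2}, $P_{n-2}$ is uniform and $P_{n-1}=2^{-n}(1+\alpha s_1\cdots s_{n-1})$. Hence $L_{n-2}-L_{n-1}\le\alpha^2$. Theorem~\ref{thm1} applies at order $n-2$ and, including part (ii), at order $n$. The first plateau starts at a time $t_0=o(t_n)$. At that time $L\le L_{n-2}+o(1)$, and both $F_0$ and $F_{t_0}$ are within $o(1)$ of $\cF_{n-2}$.

Let $J_n$ and $J_{n-1}$ be the coefficients of $s_1\cdots s_n$ and $s_1\cdots s_{n-1}$ in $F_t$. Write $t=ut_n$ with $t\ge t_0$ and $u\le1$. The constants below do not depend on $\alpha$. Part (ii) gives $\dist(F_t,\cF_{n-2})\le Cu+o(1)$. By \eqref{pyth} and the monotonicity of $L$, the same bound holds for $\KL(P_{n-2}\|p_t)$. So there is a constant $u_0>0$ such that $\pa{s_1\cdots s_n}_{r_t}\ge1/4$ for $u\le u_0$. Applying (ii) again,
\begin{equation*}
J_n\ge cu-o(1),\qquad|J_{n-1}|\le Cu+o(1)\qquad(u\le u_0).
\end{equation*}
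The model $P_{n-1}$ has $J_n=0$ and $J_{n-1}\ne0$. Thus $p_t$ avoids a fixed neighborhood of it on $[t_0,u_0t_n]$.

Taylor terms of degree below $n$ do not contribute to $J_n$. Therefore $\|\nabla_\Theta J_n\|^2\le C\sum_a|\theta_a|^{2n-2}\le C/t_n$, by \eqref{boot} and the law of large numbers. Since $J_n$ changes by at least $cu_0/2$ on this interval, the parameters travel a length at least $c'u_0\sqrt{t_n}$. The loss then drops by at least $c'^2u_0$. If $\alpha^2<c'^2u_0/2$, it stays below $L_{n-1}-c'^2u_0/4$ at all later times. As $L$ is continuous at $P_{n-1}$, this again excludes a fixed neighborhood. \qed

\section{The Pairwise Stage}\label{appC}

From now on we work under the hypotheses of Theorem~\ref{thm3}. The symbols $O(\cdot)$ and $\lesssim$ hide constants that are independent of $m$ and $\eta$, and statements about the RBM hold with probability tending to one. We write
\begin{equation*}
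\sigma=\sqrt m\,\eps,\qquad S_j=\sum_a|\theta_a|^j,\qquad\rho=\pa x_{r_t},\qquad R=\pa{xx^\top}_{r_t}.
\end{equation*}
Let $U_t$ be defined as $U$, with $r_t$ in place of $r_*$. Both $\kappa_1$ and $\kappa_2$ are positive, and Taylor expansion gives
\begin{align}
\dot\theta_a&=\kappa_1\rho+\kappa_2R\theta_a+\nabla U_t(\theta_a)+O(|\theta_a|^d),\label{unit}\\
F&=\mathrm{const}+\Big(b+\kappa_1\sum_a\theta_a\Big)\cdot x+\frac{\kappa_2}2\sum_a(\theta_a\cdot x)^2+O(S_d).\label{quad}
\end{align}
On $\cF_2$ modulo constants, $L$ has a minimizer and a positive definite Hessian. Its sublevel sets are therefore compact, and it is strongly convex on each of them. While $S_d\le1$ and $L=O(1)$, it follows that $\osc F=O(1)$ and
\begin{equation}
L_2-L\lesssim S_d,\qquad L-L_2\lesssim|R|^2+S_d,\qquad\|r_t-r_*\|^2\lesssim(L-L_2)_++S_d .
\label{convex}
\end{equation}

\subsection{A Matrix Flow}

Split $D\times D$ matrices into $(N+1)^2$ blocks according to the components of $x$. Let $\Pi$ set to zero the diagonal blocks and the first row and column. For a symmetric matrix $J=\Pi J$, define
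\begin{equation*}
\mathcal E(J)=\min_hL\big(h\cdot x+\tfrac{\kappa_2}2x^\top Jx\big)-L_2,\qquad X(J)=\kappa_2\pa{xx^\top}_r,
\end{equation*}
where $r$ is the residual at the minimizing field. There the single-site marginals match the data, so $X=\Pi X$. In particular, $\operatorname{tr}X=0$. Moreover $\nabla\mathcal E=-X/2$. The function $\mathcal E$ is smooth, and it is strongly convex on its sublevel sets, which are compact.

The loss does not control the diagonal blocks of $\sum_a\theta_a\theta_a^\top$, so it is not obvious that the weights stay bounded. The next lemma shows that they do. Its limit, for $\sigma=\eps_0$, is the matrix $A$ used in \eqref{T} when $\nu=2$.

\begin{lemma}\label{lem1}
\textbf{Convergence of the Matrix Flow.} For every fixed $\sigma>0$, the solution of $\dot A=X(J)A$, with $J=\sigma^2\Pi(AA^\top)$ and $A(0)=I$, converges to an invertible matrix, and $\mathcal E\to0$.
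\end{lemma}

\begin{proof}
Put $\gamma=\|\dot A\|_F^2$. Then $\dot{\mathcal E}=-\sigma^2\gamma$, so $J$ stays in a compact set, on which $\mathcal E\asymp|X|^2$. Since $X$ is traceless, $\det A=1$. Strong convexity gives
\begin{equation}
\dot\gamma=\sigma^{-2}\pa{\dot X,\dot J}+2\pa{\dot A,X\dot A}\le-c|\dot X|^2+2|X|\gamma .
\label{gamma}
\end{equation}
Fix a finite horizon, and let $\bar a=3+\max\|A\|$ over it. Then $\|A(t')A(t)^{-1}\|\le\bar a^D$. Consider a time $t$ with $\mathcal E=\delta^2>0$, and set $W=C_1\delta^{-1}\ln\bar a$. We claim that, for suitable constants $C_1\ge1$ and $c_1>0$,
\begin{equation}
\mathcal E(t+2W)\le(1-c_1/\ln\bar a)\,\delta^2
\label{claim}
\end{equation}
whenever $t+2W$ lies within the horizon.

Suppose not. Then $\int_t^{t+2W}\gamma\lesssim c_1\delta^2/\ln\bar a$, so some $t'\in[t,t+W]$ has $\gamma(t')\lesssim c_1\delta^3/\ln\bar a$. Integrating \eqref{gamma} gives $\int_{t'}^{t'+W}|\dot X|^2\lesssim c_1\delta^3/\ln\bar a$. Hence $\|X-X'\|\lesssim\sqrt{C_1c_1}\,\delta$ on $[t',t'+W]$, where $X'=X(t')$.

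The symmetric matrix $X'$ is traceless and has norm $\asymp\delta$, so its top eigenvalue is at least $c_2\delta$. It has only $D$ eigenvalues. Therefore some $\mu\in[c_2\delta/2,c_2\delta]$ lies at distance at least $c_3\delta$ from its spectrum. Given $C_1$, choose $c_1$ so small that $\|X-X'\|\le c_3\delta$. Let $\dot y=Xy$ start at time $t'$ from a top unit eigenvector of $X'$, and put $\psi=y^\top(X'-\mu)y$. Then
\begin{equation*}
\dot\psi=2\mu\psi+2|(X'-\mu)y|^2+2\,(X'-\mu)y\cdot(X-X')y\ge2\mu\psi .
\end{equation*}
At time $t'+W$ this gives $\psi\ge c_3\delta\,\bar a^{\,c_2C_1}$. On the other hand, $\psi\lesssim\delta|y|^2\le\delta\,\bar a^{2D}$. For large $C_1$ this is a contradiction, which proves \eqref{claim}.

Cover the horizon by consecutive windows of this kind, the last possibly incomplete. In each of them, $A$ travels at most $\sqrt{2W}\,\delta/\sigma\lesssim\sqrt{\delta\ln\bar a}$. Summing with \eqref{claim} gives $\bar a\lesssim(\ln\bar a)^{3/2}$. Thus $A$ is bounded uniformly in the horizon, and so is $A^{-1}$. It follows that $\gamma\gtrsim|X|^2\gtrsim\mathcal E$. Hence $\mathcal E$ and $\dot A$ decay exponentially, and the limit has determinant one.
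\end{proof}

\subsection{Tracking the Matrix Flow}

We now find a time $t_0\le\ln m$ at which, uniformly in $a$,
\begin{equation}
\theta_a=\eps Ag_a+o(\eps)(1+|g_a|),\qquad L=O(1),\qquad(L-L_2)_+=o(\sigma^4).
\label{start}
\end{equation}
Initially, $F_0=\mathrm{const}+b_0\cdot x+o(1)$, because $\sqrt m\,\eps^2\to0$ and $m\eps^d\to0$. If $\nu>2$, then $\sigma\to\infty$, and $t_0=0$ works.

Let $\nu=2$ and fix a bounded time interval. Define
\begin{equation}
\dot\Phi=\kappa_2R\Phi,\qquad\dot\beta=\kappa_2R\beta+\kappa_1\rho,
\label{frame}
\end{equation}
starting from $\Phi=I$ and $\beta=0$. While $\max_a|\theta_a|\le\eps\ln m$, Eq.~\eqref{unit} gives $\theta_a=\eps\Phi g_a+\beta+o(\eps)$. We also have $\osc F=O(1)$, $S_2=O(\ln^2m)$, and $|b|=O(\ln m)$. By \eqref{quad}, all coordinates of $m^{-1}\sum_a\theta_a$ except the first are $O(\ln^2m/m)=o(\eps)$. The same coordinates of $\beta$ are then $o(\eps)$. The first coordinate of $\beta$ is driven only by the others, since the first entry of $\rho$ and the first diagonal entry of $R$ vanish. Thus $\beta=o(\eps)$, and the bound $\eps\ln m$ is never reached. In particular, $\sum_a\theta_a\theta_a^\top=\sigma^2\Phi\Phi^\top+o(1)$.

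The mean velocity of the units is $\kappa_1\rho+o(1)$, and its square is at most $\|\nabla L\|^2/m$. Hence $\int|\rho|\,dt=o(1)$. By strong convexity, the effective field is within $O(|\rho|)+o(1)$ of the minimizer in the definition of $\mathcal E$. Therefore
\begin{equation*}
\kappa_2R=X\big(\sigma^2\Pi(\Phi\Phi^\top)\big)+O(|\rho|)+o(1),
\end{equation*}
and Gr\"onwall's inequality gives $\Phi(t)=A(t)+o(1)$. Every unit time interval contains a time with $\rho=o(1)$. Since $L$ decreases, $L(t)\le L_2+\mathcal E(J(t-1))+o(1)$. By Lemma~\ref{lem1}, Eq.~\eqref{start} holds if $t_0\to\infty$ slowly enough with $m$.

\section{Leaving the Pairwise Plateau}\label{appD}

\subsection{Dynamics of a Single Unit}

The functions $(\theta\cdot x)^d$ span $\cF_d$, so $U\not\equiv0$. The Laplacian of $U$ is proportional to $|x|^2\pa{(\theta\cdot x)^{d-2}}_{r_*}$, which vanishes. A nonzero harmonic polynomial with $U(0)=0$ takes positive values.

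Consider a path with $|y'-\nabla U(y)|\le\xi(1+|y|)^{d-1}$, and put $Z=U(y)/|y|^d$. For $|y|\ge1$, Euler's identity gives
\begin{equation}
(|y|^{2-d})'=-d(d-2)Z+O(\xi),\qquad Z'=|y|^{d-2}\big(|\nabla_{\mathbb S}U|^2+O(\xi)\big),
\label{polar}
\end{equation}
where $\nabla_{\mathbb S}U$ is the spherical gradient at $y/|y|$. For $\xi=0$, this shows that $\tau(y)<\infty$ whenever $U(y)>0$. Moreover, $\tau$ is positive, lower semicontinuous, and homogeneous of degree $2-d$. The minimum $\tau_*$ is therefore attained, and $0<\tau_*<\infty$.

\begin{lemma}\label{lem2}
\textbf{Robust Blow-Up.} There are $\xi,z>0$ with the following property. Let a path as above start in the ball of radius $Y_0/2=\|A\|+1$ and last for a time at most $\tau_*+1$. Once $|y|$ reaches $Y_0$, we have $(|y|^{2-d})'\le-z$ at all later times.
\end{lemma}

\begin{proof}
The path crosses from $|y|=Y_0/2$ to $|y|=Y_0$ in bounded time. By the first identity in \eqref{polar}, for small $\xi$ there is a moment of this crossing with $Z\ge z_1$, where $z_1>0$ is a constant. By Sard's theorem, choose a regular value $z\in(0,z_1)$ of $U$ on the unit sphere. On the compact level set $Z=z$, the spherical gradient is bounded below. So $Z'>0$ there if $\xi$ is small, and $Z$ cannot fall below $z$ while $|y|\ge1$. Since $d(d-2)\ge3$, the first identity gives the claimed inequality, which also keeps $|y|\ge1$.
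\end{proof}

\subsection{Relaxation in a Moving Frame}

Set $\ell=\sqrt{2\ln m}$. We use two standard consequences of Gaussian tail estimates. The set $\{g_a/\ell\}$ converges to the closed unit ball in Hausdorff distance. For fixed $0<\lambda<1$, at most $m^{1-\lambda^2+o(1)}$ units have $|g_a|\ge\lambda\ell$.

Take a time $t_0$ at which \eqref{start} holds, and restart \eqref{frame} there. Define
\begin{equation*}
\theta_a=\beta+\eps\ell\,\Phi y_a,\qquad u=(\eps\ell)^{d-2}(t-t_0),\qquad\cB=\int_{t_0}^t\big(|\rho|/\eps+|R|\big)\,dt'.
\end{equation*}
Initially, $y_a=Ag_a/\ell+o(1)$. The following estimates hold as long as $u\le\tau_*+1$, $S_d\le1$, and $\cB$ is below a small constant. We have $\Phi=I+O(\cB)$ and $\beta=O(\eps\cB)$, so \eqref{unit} becomes
\begin{equation}
\frac{dy_a}{du}=\nabla U(y_a)+O\big(\chi\,(|y_a|+1/\ell)^{d-1}\big),\qquad\chi=\cB+\|r_t-r_*\|+S_d^{1/d}=O(1).
\label{y}
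\end{equation}
Consequently, there is a constant $\lambda_0>0$ such that $|y_a|+1/\ell$ at most doubles when $|g_a|\le\lambda_0\ell$. These units satisfy $|\theta_a|\lesssim\eps(1+|g_a|)$. Those with $|g_a|\le1$ satisfy $\theta_a=\eps Ag_a+O(\eps\cB)+o(\eps)$. Since $A$ is invertible, the law of large numbers over the latter gives $\sum_a|\kappa_1\rho+\kappa_2R\theta_a|^2\gtrsim m(|\rho|^2+\eps^2|R|^2)$. With \eqref{unit}, we obtain
\begin{equation}
\sigma\dot\cB=\sigma\big(|\rho|/\eps+|R|\big)\lesssim\|\nabla L\|+\sqrt{S_{2d-2}}.
\label{budget}
\end{equation}

For $t-t_0\le\ln^2m$ we have $u=o(1)$. Then $|y_a|+1/\ell$ at most doubles for every unit, and $S_j\lesssim m\eps^j$. While $L-L_2\ge C_2m\eps^d$, with $C_2$ a large constant, Eqs.~\eqref{convex} and \eqref{budget} give
\begin{equation*}
\|\nabla L\|\gtrsim\sigma\sqrt{L-L_2}\gg\sqrt{S_{2d-2}} .
\end{equation*}
This phase therefore lasts $O(\sigma^{-2}\ln m)$, and the parameters travel $O(\sigma^{-1}\sqrt{L(t_0)-L_2})=o(\sigma)$ during it. By \eqref{budget}, $\cB=o(1)$, so \eqref{start} still holds at its end. We rename that time $t_0$ and restart the frame. From now on,
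\begin{equation}
t_0=O(\ln m),\qquad L\le L_2+C_2m\eps^d .
\label{relaxed}
\end{equation}

\subsection{The Escape}

Let $\zeta=m^{-\eta}$ if $\nu=2$, and let $\zeta$ be a small constant if $\nu>2$. For small $\eta$, in both cases,
\begin{equation*}
m(\eps\ell)^d=o(\zeta),\qquad\zeta^{1/d}/\sigma\lesssim m^{-\eta/4}.
\end{equation*}
Let $t_*$ be the first time at which $S_d=\zeta$, or $\cB=\ell^{-1/4}$, or $u=\tau_*+1$. Call its rescaled value $u_*$. By \eqref{convex} and \eqref{relaxed}, $\chi\lesssim\zeta^{1/d}+o(1)$ up to $t_*$. For $\nu>2$ we fix $\zeta$, independently of $\eta$, small enough that Lemma~\ref{lem2} applies to every unit. For $\nu=2$ the lemma applies once $m$ is large. We will exclude the last two stopping conditions.

\emph{Timing.} Let $\cN=\{a:|g_a|\ge(1-\eta/10)\ell\}$, so that $|\cN|\le m^{3\eta/10}$. Consider the exact solutions of $y'=\nabla U(y)$ started at $Ag$. By compactness and homogeneity, they are bounded by a constant $Y_1(\eta)$ in two cases: when $|g|\le1$ and $u\le(1-\eta)\tau_*$, and when $|g|\le1-\eta/10$ and $u\le\tau_*$. Take a constant $Y=Y(\eta)$ much larger than $Y_0$ and $Y_1$. Let $u_Y$ be the first time at which some $|y_a|=Y$, or $u_*$ if there is none.

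Up to $u_Y$, we have $S_d\lesssim m(Y\eps\ell)^d=o(\zeta)$ and $\chi=o(1)$. So each $y_a$ stays within $o(1)$ of an exact solution. Some unit starts within $o(1)$ of a point $Ag$ that attains $\tau_*$, and therefore $u_Y\le\tau_*$. Lemma~\ref{lem2} gives $u_*-u_Y\le Y^{2-d}/z$. For large $Y$, it follows that $u_*\le(1+\eta/2)\tau_*$. This excludes the third stopping condition.

\emph{Sizes.} Units outside $\cN$ have $|y_a|\le Y_1+1$ up to $u_Y$. The remaining time is short if $Y$ is large, so \eqref{y} keeps them below $Y_1+2$ up to $u_*$. Only $m^{1-\lambda_0^2+o(1)}$ of them have $|g_a|>\lambda_0\ell$. Hence, for $j=d$ and $j=2d-2$,
\begin{equation}
\sum_{a\notin\cN}|\theta_a|^j\lesssim m\eps^j .
\label{bulk}
\end{equation}
For $a\in\cN$, Lemma~\ref{lem2} gives $|y_a|^{d-2}\le\max\{Y_0^{d-2},1/(z(u_*-u))\}$. Combining this with $|\theta_a|^d\le\zeta$, we get
\begin{equation*}
|\theta_a|^{d-2}\lesssim1/w(t),\qquad w(t)=t_*-t+\zeta^{2/d-1}.
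\end{equation*}

\emph{The frame.} Consider the times at which $W\le w\le2W$. They form an interval of length at most $W$. By \eqref{convex}, \eqref{relaxed}, and the size bounds, the loss drops there by $O(m\eps^d+|\cN|W^{-d/(d-2)})$. Therefore, over this interval,
\begin{equation*}
\int\big(\|\nabla L\|+\sqrt{S_{2d-2}}\big)\,dt\lesssim\sqrt{Wm\eps^d}+W\sqrt m\,\eps^{d-1}+|\cN|^{1/2}W^{-1/(d-2)} .
\end{equation*}
We sum over dyadic $W$ from $\zeta^{2/d-1}$ to $O((\eps\ell)^{2-d})$ and use \eqref{budget}. This yields
\begin{equation*}
\cB(t_*)\lesssim\ell^{1-d/2}+|\cN|^{1/2}\zeta^{1/d}/\sigma=O(\ell^{-1/2}),
\end{equation*}
which excludes the second stopping condition.

Thus $S_d=\zeta$ at $t_*$, and some unit has reached $Y$. By the choice of $Y$, this cannot happen before $u=(1-\eta)\tau_*$. Up to that time, $S_d\lesssim m\eps^d+|\cN|(Y\eps\ell)^d\lesssim m\eps^d$. Part (i) now follows from \eqref{pyth}, \eqref{quad}, and \eqref{relaxed}, and part (iii) follows from \eqref{bulk}. Since $t_0=o(T)$, we also have $t_*\le(1+\eta)T$.

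\emph{The likelihood gain.} Units with $|y_a(u_*)|<2Y_0$ contribute $o(\zeta)$ to $S_d$. By Lemma~\ref{lem2}, every other unit made its last doubling of $|y_a|$ in a time $O(|\theta_a(t_*)|^{2-d})$. During that doubling, $\theta_a$ moved a distance $\gtrsim|\theta_a(t_*)|$. The Cauchy--Schwarz inequality gives $\int_{t_0}^{t_*}|\dot\theta_a|^2dt\gtrsim|\theta_a(t_*)|^d$. Summing over these units,
\begin{equation*}
L(t_0)-L(t_*)\ge\sum_a\int_{t_0}^{t_*}|\dot\theta_a|^2\,dt\gtrsim\zeta .
\end{equation*}
Together with \eqref{relaxed} and $m\eps^d=o(\zeta)$, this proves part (ii) and completes the proof of Theorem~\ref{thm3}. \qed

\end{widetext}
\end{document}
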